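# The Computational Threshold for Robust Explanations: SmoothGrad and C-LIME Are Nearly Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

A post hoc explanation should reflect the model near the input, and it should survive small changes to that input. In dimension $d$, SmoothGrad and its perturbation based equivalent C-LIME meet both demands with a Lipschitz constant of order $\sqrt d$. Explanations with a dimension-free constant also exist. In this work, we show that the gap between the two is computational, even when the explainer is given all the weights of a ReLU network. For every $\gamma>0$, an efficient, faithful and implementation invariant explanation with Lipschitz constant $O(d^{1/2-\gamma})$ exists if and only if $\mathsf{NP}\subseteq\mathsf{BPP}$. Under the randomized exponential time hypothesis, $o(\sqrt{d/\log d})$ is already impossible. The faithfulness requirement is weak: it suffices that the explanation tell a model with a constant local slope from the zero model. If indistinguishability obfuscation exists, implementation invariance can be dropped. Adding an injective pseudorandom generator, we obtain a single efficient attack that works against all efficient explanation methods.

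## 1. Introduction

A clinician or loan officer who is shown an explanation of a prediction needs two assurances. The explanation should describe how the model behaves near the case at hand, and a nearly identical case should receive a nearly identical explanation. Many popular methods fail the second test (Alvarez-Melis & Jaakkola, 2018; Ghorbani et al., 2019; Dombrowski et al., 2019), which has prompted a search for methods with provable robustness.

Agarwal et al. (2021) obtained such a guarantee for a gradient based and a perturbation based method at once. They showed that SmoothGrad (Smilkov et al., 2017) and C-LIME, a continuous variant of LIME (Ribeiro et al., 2016), have the same expected output. With noise variance $\sigma^2$, this output is $O(1/\sigma)$-Lipschitz. The dimension does not appear in the bound, but it enters through the perturbations, whose length is about $\sigma\sqrt d$. To describe the model within distance one of the input, one must take $\sigma\approx1/\sqrt d$. The Lipschitz constant is then of order $\sqrt d$.

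Geometry does not force this loss. The regularization of Lasry & Lions (1986) gives an equally local explanation with a constant independent of $d$. Kornowski & Shamir (2022) showed that a broad class of *black box* smoothing algorithms cannot attain it with polynomially many queries. However, explanations are often computed by someone who holds the model. Such an explainer can inspect neurons, propagate bounds, or solve convex relaxations, and query lower bounds say nothing about it.

In this work, we ask whether any efficient method, with any access to the model, can be substantially more robust than SmoothGrad and C-LIME while remaining faithful. Under standard complexity assumptions, the answer is no. Our contributions are as follows.

- We prove that $1/2$ is the critical exponent. Computing any faithful, implementation invariant explanation with Lipschitz constant $O(d^{1/2-\gamma})$ is NP-hard under randomized reductions. Conversely, if $\mathsf{NP}\subseteq\mathsf{BPP}$, the constant $10$ can be achieved efficiently.
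- Under the randomized exponential time hypothesis, we rule out $o(\sqrt{d/\log d})$. SmoothGrad and C-LIME are then optimal up to a factor of order $\sqrt{\log d}$.
- Using indistinguishability obfuscation, we extend both results to methods that depend on how the network is implemented. We also construct a network and two nearby inputs that defeat all efficient methods at once.
- We extend the lower bounds to rule based and counterfactual explanations, to $\ell_\infty$ perturbations, and to white box smoothing.

## 2. Preliminaries

A *network* $M$ is a feedforward circuit of ReLU gates and affine gates with rational coefficients. It computes a function $f=f_M:\mathbb R^d\to\mathbb R$. Norms are Euclidean unless marked. We only ask for explanations of networks that compute $1$-Lipschitz functions, and we take the neighborhood of interest to have radius $1$. Passing to Lipschitz constant $G$ and radius $r$ multiplies every robustness constant by $G/r$.

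### 2.1 SmoothGrad and C-LIME

Let $Z\sim\mathcal N(0,\mathbf I)$. SmoothGrad averages the gradient of $f$ at $x+\sigma Z$. C-LIME returns the weights of the least squares linear fit to $f$ under the same distribution. By Theorem 1 of Agarwal et al. (2021), both have the expected output

$$\mathrm{SG}^f_\sigma(x)=\mathbb E\,\nabla f(x+\sigma Z)=\sigma^{-1}\,\mathbb E\big[(f(x+\sigma Z)-f(x))Z\big].\tag{1}$$

### 2.2 Desiderata

An *explanation* is any map $\Phi(M,x)\in\mathbb R^d$ with $\|\Phi\|\le d$. This bound is generous, since gradients have norm at most $1$. The map need not be linear in the model, local, or a gradient field.

**Definition 1 (Robustness).** $\Phi$ is *$L$-robust* if $x\mapsto\Phi(M,x)$ is $L$-Lipschitz for every $M$.

Call $f$ a *ramp at $x$* if there is a unit vector $u$ such that $f(z+su)=f(z)+s/10$ whenever $z$ and $z+su$ are both within distance $1$ of $x$. In other words, one direction has a constant effect throughout the neighborhood.

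**Definition 2 (Faithfulness).** $\Phi$ is *sensitive* if $\|\Phi(M,x)\|\le0.005$ whenever $f_M$ is identically zero, and $\|\Phi(M,x)\|\ge0.095$ whenever $f_M$ is a ramp at $x$. It is *complete* if for all $M,x,y$,

$$\Big|f_M(y)-f_M(x)-\int_0^1\langle\Phi(M,x+t(y-x)),\,y-x\rangle\,dt\Big|\le1.$$

It is *faithful* if it is sensitive **or** complete.

Sensitivity is a sanity check in the spirit of Adebayo et al. (2018). It does not even require the explanation to point in the right direction. Completeness is an approximate form of the identity behind Integrated Gradients (Sundararajan et al., 2017). The next definition also comes from that work.

**Definition 3 (Implementation invariance).** $\Phi$ is *invariant* if $\Phi(M,x)$ depends on $M$ only through $f_M$.

Every explanation defined in terms of the values and derivatives of $f$ is invariant. The algorithm that computes an invariant explanation may still use the weights in any way.

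### 2.3 Our Setting and Assumptions

We call $\Phi$ *efficient* if some randomized polynomial time algorithm $A$, given $M$ and a rational point $x$, returns a vector of norm at most $d$ with

$$\|\mathbb E\,A(M,x)-\Phi(M,x)\|\le0.005.$$

The algorithm need only be right in expectation and to constant accuracy.

The *randomized exponential time hypothesis* (ETH) states that for some $\epsilon>0$, no bounded error randomized algorithm decides 3-SAT on $k$ variables in time $O(2^{\epsilon k})$.

An *indistinguishability obfuscator* (Barak et al., 2012) is a randomized polynomial time map $\mathcal O$ on Boolean circuits with two properties. It preserves the function computed. For equivalent circuits $C,C'$ of equal size, polynomial size distinguishers tell $\mathcal O(C)$ from $\mathcal O(C')$ with only negligible advantage. Jain et al. (2021) construct one from well-studied assumptions.

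## 3. Robustness and Hardness

Section 3.1 records what can be achieved. Section 3.2 contains our main result.

### 3.1 Two Benchmarks

The following proposition collects known facts in our terminology.

**Proposition 1.** Both of the following explanations are invariant, sensitive and complete.

(a) SmoothGrad, or equivalently C-LIME, with $\sigma=1/(20\sqrt d)$. It is $20\sqrt d$-robust and efficient.

(b) The gradient of the Lasry–Lions regularization

$$g(x)=\sup_y\inf_z\big\{f(z)+\tfrac52\|z-y\|^2-5\|y-x\|^2\big\}.$$

It is $10$-robust, and it is efficient if $\mathsf{NP}\subseteq\mathsf{BPP}$.

Part (b) shows that a lower bound growing with $d$ requires a complexity assumption.

### 3.2 The Threshold

**Theorem 1.** Suppose that some explanation is efficient, invariant, faithful and $L(d)$-robust.

(a) If $L(d)=O(d^{1/2-\gamma})$ for some $\gamma>0$, then $\mathsf{NP}\subseteq\mathsf{BPP}$.

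(b) If $L(d)=o(\sqrt{d/\log d})$, then randomized ETH is false.

*Proof sketch.* We build a model from two random directions $\theta,w$ and two points $x_1$ and $x_0=x_1+3\delta w$. Seen from $x_1$, the model has a constant slope along $\theta$, except at displacements that correlate with $w$. Seen from $x_0$, it carries no trace of $\theta$, except at displacements that correlate with $\theta$ or $w$. Faithfulness assigns different explanations to these two views. If $\delta\ll1/L$, robustness assigns nearly the same explanation to $x_0$ and $x_1$. So at one of the two points, the explanation detects that the model differs from its view.

We turn this into an algorithm for SAT. The hidden directions are codewords for the satisfying assignment of a formula. The reduction does not know them, yet it can write down a network for the model. Wherever the model differs from the view, the input itself correlates with a codeword. The network recovers the assignment from its input by list decoding, and checks it against the formula. If the formula is unsatisfiable, the same network computes the view exactly.

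Decoding has to succeed at correlation $\delta$ close to $d^{-1/2}$. To achieve this, we measure correlation by a trimmed mean over blocks of coordinates. This statistic is exactly linear along the hidden direction and is $\sqrt2$-Lipschitz. It is large only when a constant fraction of the blocks carry signal. See Appendix A for details. ∎

By Theorem 1 and Proposition 1, a polynomial improvement over SmoothGrad is possible exactly when $\mathsf{NP}\subseteq\mathsf{BPP}$. In that case the dependence on $d$ disappears altogether.

The proof uses robustness only to conclude that inputs at distance at most $1/(100L)$ receive explanations within $0.01$ of each other. The instability it exhibits is therefore a change of constant size under a perturbation of length $d^{-1/2+\gamma}$.

## 4. Beyond Implementation Invariance

Methods that propagate relevance through the layers of a network need not be invariant. Obfuscation shows that this freedom does not help.

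**Theorem 2.** If an indistinguishability obfuscator exists, then Theorem 1 holds without the assumption of invariance.

*Proof sketch.* Our networks consist of a fixed wrapper around a Boolean circuit, and the reduction only compares circuits that compute the same function. Obfuscating the circuit makes the mean output of any efficient algorithm nearly invariant. See Appendix B. ∎

These theorems say that each method fails on some network. The next one gives an attack that does not need to know the method.

**Theorem 3.** Assume that there exist an indistinguishability obfuscator and an injective length-doubling pseudorandom generator secure against polynomial size circuits. Fix $\gamma>0$. There is a polynomial time sampler that, for infinitely many $d$, outputs $1$-Lipschitz networks $M,M_0,M_1$ and points $x_0,x_1$ such that:

1. $\|x_0-x_1\|\le d^{-1/2+\gamma}$;
2. $M_0$ computes the zero function, and $M_1$ computes a ramp at $x_1$;
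3. for each $i\in\{0,1\}$, the pairs $(M,x_i)$ and $(M_i,x_i)$ are computationally indistinguishable.

An auditor who holds all the weights of $M$ and the input $x_0$ cannot tell that the model does anything. One who holds the same weights and $x_1$ cannot tell it from a model with a constant effect on the whole unit ball, a ball that contains $x_0$. The statement places no restriction on the form of the auditor's output.

## 5. Additional Properties

Proofs for this section are in Appendix C.

The first extension concerns other kinds of explanation. A rule based method reports that something matters when it returns a nonempty rule. A counterfactual method does so when it returns a nearby input with a different score.

**Proposition 2 (Rules and counterfactuals).** Let $\pi(M,x)$ be the probability that a polynomial time procedure reports that something matters. Suppose that $\pi\le1/3$ when $f_M\equiv0$, and $\pi\ge2/3$ when $f_M$ is a ramp at $x$. Then Theorems 1 and 2 hold for $\pi$, with $L$ its Lipschitz constant in $x$.

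The second concerns perturbations that are small in every feature, as in the attacks of Ghorbani et al. (2019).

**Proposition 3 ($\ell_\infty$ perturbations).** Throughout Section 2, measure inputs in $\ell_\infty$ and explanations in $\ell_1$. Then Theorems 1 and 2 hold unchanged. SmoothGrad with a suitable $\sigma$ is efficient, sensitive, complete and $O(\sqrt{d\log d})$-robust.

The third is a white box counterpart of the lower bound of Kornowski & Shamir (2022).

**Proposition 4 (Smoothing).** Suppose that each network $M$ is assigned a function $g_M$ with $\sup|g_M-f_M|\le1/2$, whose gradient is $L(d)$-Lipschitz and efficient. Assume either that $g_M$ depends only on $f_M$, or that an indistinguishability obfuscator exists. Then both conclusions of Theorem 1 hold.

## 6. Related Work

**Analyzing Post Hoc Explanations.** Robustness guarantees are known for smoothed gradients (Wang et al., 2020; Agarwal et al., 2021) and for removal based attributions (Lin et al., 2023). Attacks on particular methods appear in Dombrowski et al. (2019) and Slack et al. (2020). Several impossibility theorems show that certain requirements conflict regardless of computation (Han et al., 2022; Fokkema et al., 2023; Bilodeau et al., 2024; Caraker et al., 2026). Our requirements are compatible, by Proposition 1(b). Hardness is also known for specific explanations, such as minimal relevant feature sets (Wäldchen et al., 2021) and SHAP (Van den Broeck et al., 2022). In our setting, the designer is free to choose which explanation to compute.

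**Smoothing Lipschitz Functions.** The closest earlier result is due to Kornowski & Shamir (2022). They contrast randomized smoothing with Lasry–Lions regularization. They then prove that polynomially many queries yield smoothness no better than $\tilde\Omega(\sqrt d)$, assuming that queries stay near the input and that the algorithm is translation invariant on constant functions. We take from them the idea of making a function uninformative on a thin slab around a random hyperplane. Their hard function is a staircase along one direction, and that direction can be read off its natural network. Jordan et al. (2023) show that access to the network does bypass a different black box barrier, the one for deterministic smoothing. To our knowledge, no lower bound on the smoothness achievable with such access was known.

**Codes and Cryptography.** Encoding NP witnesses with list decodable codes goes back to Kumar & Sivakumar (1999). We use the codes of Parvaresh & Vardy (2005), with the analysis of Guruswami et al. (2009). Simulating a Boolean circuit on real inputs by a median over shifted grids follows Fearnley et al. (2021). The pseudorandom generator step in Theorem 3 is a technique of Sahai & Waters (2014), and Ishai et al. (2023) combine obfuscation with list decoding for wiretap coding. Cryptography has been used to hide the behavior of learned models by Moitra et al. (2021) and Goldwasser et al. (2022).

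## 7. Future Work

Our results concern the worst case, and the hard networks are deep and deliberately engineered. They imply that substantially better guarantees must exploit structure in the model or the data. It would be valuable to know whether small depth, or certified bounds on the norms of the layers, is enough. Two technical questions also remain. One is whether Theorem 2 holds without obfuscation. The other is whether the threshold stays the same when sensitivity is required only for models that are exactly linear near the input. Finally, attributions relative to a distant baseline, such as SHAP, need not be faithful in our local sense and call for a separate theory.

## A. Proofs of Section 3

### A.1 The Benchmarks

*Proof of Proposition 1.* Both explanations are invariant and vanish on the zero model.

(a) $\mathrm{SG}^f_\sigma$ is the gradient of $\mathbb Ef(x+\sigma Z)$, which is within $\sigma\sqrt d=1/20$ of $f(x)$. This gives completeness. By Markov's inequality, $\Pr[\|\sigma Z\|\ge1]\le1/400$. For a ramp with direction $u$, we therefore have $\langle\mathrm{SG}^f_\sigma(x),u\rangle\ge0.1-1.1/400>0.095$.

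The derivative of $\mathrm{SG}^f_\sigma$ in direction $v$ is

$$\sigma^{-1}\,\mathbb E[\nabla f(x+\sigma Z)\langle Z,v\rangle],\tag{2}$$

which has norm at most $\|v\|/\sigma$. Finally, $\sigma^{-1}(f(x+\sigma Z)-f(x))Z$ has second moment at most $3d^2$. By (1), it suffices to average $O(d^2)$ copies, sampled to polynomial precision, and project onto the unit ball.

(b) For Lipschitz $f$ and $0<\mu<\mu'$, the function

$$\sup_y\inf_z\Big\{f(z)+\frac{\|z-y\|^2}{2\mu'}-\frac{\|y-x\|^2}{2\mu}\Big\}$$

has a gradient that is $\max\{1/\mu,1/(\mu'-\mu)\}$-Lipschitz (Lasry & Lions, 1986; Attouch & Azé, 1993). With $\mu=1/10$ and $\mu'=1/5$, this constant is $10$.

Each envelope preserves the $1$-Lipschitz property. The infimum lowers the function by at most $1/10$, and the supremum raises it by at most $1/20$. This gives completeness. The optimizations can be restricted to $\|z-y\|\le2/5$ and $\|y-x\|\le1/5$. For a ramp, it follows that $g(x+su)=g(x)+s/10$ when $|s|<2/5$. This gives sensitivity.

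Restricting $y$ and $z$ to fine grids in these balls, we can approximate $g$ to any inverse polynomial accuracy by binary search with a $\Sigma_2^p$ oracle. Finite differences then approximate $\nabla g$. If $\mathsf{NP}\subseteq\mathsf{BPP}$, the whole polynomial hierarchy lies in $\mathsf{BPP}$ (Zachos, 1988), so the oracle can be simulated. ∎

### A.2 The Hard Models

Let $d$ be a large power of $4$ and let $m$ be a power of $2$ with $4\le m\le\sqrt d$. Let $\delta\in[d^{-1/2},1]$ be a power of $2$. These parameters are chosen in Section A.5. Put $n=d/(2m)$ and $H=1024$.

**A piecewise linear norm.** We adapt a construction of Ben-Tal & Nemirovski (2001). For $\xi\in\mathbb R^2$, let $N(\xi)$ be the maximum of $\langle\xi,v\rangle$ over the points $v\in(4d)^{-1}\mathbb Z^2$ in the unit disc. This is a norm, it is monotone in the absolute value of each coordinate, and $(1-\frac1{2d})\|\xi\|\le N(\xi)\le\|\xi\|$. Hence

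$$\|y\|_\circ=N(\cdots N(N(y_1,y_2),y_3)\cdots,y_d)$$

is a norm with $\|y\|/2\le\|y\|_\circ\le\|y\|$. A network of polynomial size computes it.

**Directions.** Split the coordinates into $m$ blocks of length $2n$. Let $V_\pm$ be the two orthogonal subspaces of vectors whose blocks all have the form $(\xi,\pm\xi)$. We use unit vectors $\theta\in V_+$ and $w\in V_-$ with entries $\pm1/\sqrt d$.

For $v\in\{\theta,w,0\}$, let $v^j$ be the $j$th block of $v$, extended by zeros. Define $t_v(y)$ by sorting the $m$ numbers $m\langle v^j,y\rangle$ and averaging the middle $m/2$. This trimmed mean has three properties.

- **(T1)** $t_\theta(y+s\theta+s'w)=t_\theta(y)+s$ and $t_w(y+s\theta+s'w)=t_w(y)+s'$. Indeed, all $m$ numbers shift by the same amount.
- **(T2)** $t_\theta$ and $t_w$ are $\sqrt2$-Lipschitz, and they depend only on the projections of $y$ onto $V_+$ and $V_-$ respectively. Indeed, on each linear piece the gradient is twice a sum of $m/2$ orthogonal vectors of squared norm $1/m$.
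- **(T3)** If $|t_v(y)|>\tau\ge0$, then $m|\langle v^j,y\rangle|>\tau$ for more than $m/4$ blocks $j$.

**Models.** A *descriptor* is a tuple $p=(c,a,\theta,w)$ with $c\in\mathbb R^d$ and $|a|\le H$, in which either direction may be replaced by $0$. For an input $z$, put $y=z-c$ and

$$b=\min\{\delta,(t_w(y)-\delta)_+\},\qquad s=(t_\theta(y)-b)_+-(-t_\theta(y)-b)_+,$$

$$S_p(z)=a+s,\qquad R_p(z)=\|y-s\theta-3bw\|_\circ+|a+s|.$$

Here $s$ is the coordinate along $\theta$, flattened on an interval whose width is controlled by the coordinate along $w$. We use one family of models for each notion of faithfulness:

$$\text{sensitive case:}\quad F_p=\tfrac1{10}\operatorname{median}\{-(H-R_p)_+,\ S_p,\ (H-R_p)_+\},$$

$$\text{complete case:}\quad F_p=\tfrac1{10}(H-R_p)_+.$$

Given $p=(x_1,a,\theta,w)$ with both directions nonzero, define a second point and two *views*:

$$x_0=x_1+3\delta w,\qquad p_1=(x_1-a\theta,0,\theta,0),\qquad p_0=(x_0,a,0,0).$$

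We say that $w$ is *hidden from $x_1$*, and that both $\theta$ and $w$ are *hidden from $x_0$*.

**Lemma 1.** Let $i\in\{0,1\}$.

1. For every descriptor, $S$ is $2$-Lipschitz, $R$ is $10$-Lipschitz, and $F$ is $1$-Lipschitz.
2. If $|t_v(z-x_i)|\le\delta$ for every $v$ hidden from $x_i$, then $S_p(z)=S_{p_i}(z)$ and $R_p(z)=R_{p_i}(z)$.
3. If $\|z-x_i\|>4H$, then $R_p(z)$ and $R_{p_i}(z)$ both exceed $H+10$.
4. In the sensitive case with $a=0$, $F_{p_0}\equiv0$ and $F_{p_1}$ is a ramp at $x_1$. In the complete case, $F_{(c,0,\theta,0)}(c+a'\theta)=(H+a')/10$ for $a'\in[-H,0]$.

*Proof.* (1) A change in $y$ moves $s$ by at most the sum of the changes in $t_\theta$ and $t_w$. By (T2) and the orthogonality of $V_\pm$, $s$ is $2$-Lipschitz. The map $y\mapsto y-s\theta-3bw$ then has Lipschitz constant at most $1+2+3\sqrt2<8$. So $R$ is $10$-Lipschitz. A median of $10$-Lipschitz functions is $10$-Lipschitz, so $F$ is $1$-Lipschitz.

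(2) By (T1), the descriptors $p_1$ and $(x_1,a,\theta,0)$ define the same $S$ and $R$. If $|t_w(z-x_1)|\le\delta$, then $b=0$, which proves the case $i=1$. For $i=0$, (T1) gives $t_w(z-x_1)=t_w(z-x_0)+3\delta\ge2\delta$, so $b=\delta$. It also gives $|t_\theta(z-x_1)|=|t_\theta(z-x_0)|\le\delta$, so $s=0$. Thus $S_p(z)=a$ and $R_p(z)=\|z-x_0\|_\circ+|a|$, which are the values for $p_0$.

(3) For any descriptor, $R(z)\le H+10$ implies

$$\|z-c\|\le2\|y-s\theta-3bw\|_\circ+|s|+3\le2R(z)+|a|+3\le3H+23.$$

Apply this to $p$, $(x_1,a,\theta,0)$ and $p_0$, and use $\|x_0-x_1\|\le3$.

(4) If $a=0$, then $S_{p_0}\equiv0$. Also $S_{p_1}$ and $R_{p_1}$ vanish at $x_1$. By part (1), $F_{p_1}(z)=t_\theta(z-x_1)/10$ on the unit ball around $x_1$, and this is a ramp by (T1). In the complete case, $R_{(c,0,\theta,0)}(c+a'\theta)=|a'|$. ∎

### A.3 Circuits and Networks

Let $B=2^d$ and $\rho=\delta/(4\sqrt d)$. From now on, $a$ is a multiple of $\delta$, and $x_1$ is a point of the grid $\rho\mathbb Z^d$ within distance $3$ of $[0,B)^d$. Then $x_0$ and $x_1-a\theta$ are grid points too, and all descriptors have binary encodings of a fixed polynomial length. By Lemma 1(3), all our models vanish outside $(-2B,2B)^d$. (The smaller value $B=d^3$ would suffice for everything except Theorem 3.)

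We define three Boolean circuits. Each takes a grid point $\tilde z\in[-2B,2B]^d$ and returns either a descriptor or the symbol $\bot$. We set $F_\bot\equiv0$.

- For $i\in\{0,1\}$, the circuit $C_i$ returns $\bot$ if $R_{p_i}(\tilde z)>H+10$, and otherwise returns $p_i$. It is built from $p_i$ alone.
- The circuit $C$ returns $\bot$ if $R_p(\tilde z)>H+10$. Otherwise, it returns $p_i$ if $|t_v(\tilde z-x_i)|\le\delta/2$ for every $v$ hidden from $x_i$. By (T1), this holds for at most one $i$. If it holds for neither, $C$ returns $p$.

**Lemma 2.**

1. If $C(\tilde z)\ne C_i(\tilde z)$, then $\|\tilde z-x_i\|\le4H$ and $|t_v(\tilde z-x_i)|>\delta/2$ for some $v$ hidden from $x_i$.
2. There is a polynomial time map $\mathrm{Net}$ from circuits to networks, depending only on $d,m,\delta$ and the family of models, with the following property. If $C'$ is equivalent to $C$, then $\mathrm{Net}[C']$ computes $F_p$ exactly on $\mathbb R^d$. If $C'$ is equivalent to $C_i$, then it computes $F_{p_i}$ exactly.

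*Proof.* Part (1) follows from Lemma 1(2) and 1(3).

For part (2), suppose that $\|z-\tilde z\|_\infty\le\rho$, so that $\|z-\tilde z\|\le\delta/4$. Then

$$F_{C(\tilde z)}(z)=F_p(z)\qquad\text{and}\qquad F_{C_i(\tilde z)}(z)=F_{p_i}(z).\tag{3}$$

Indeed, if a circuit returns $\bot$, then the corresponding $R$ exceeds $H$ at $z$ by Lemma 1(1). If $C$ returns $p_i$, then $|t_v(z-x_i)|\le\delta/2+\sqrt2\delta/4<\delta$ for each hidden $v$, and Lemma 1(2) applies.

The network first clips $z$ coordinatewise to $[-2B,2B]^d$, which does not change the value of the model. It then runs $2d+1$ copies of the following computation, indexed by $\ell=0,\dots,2d$.

*Rounding.* For each coordinate $j$, let $\xi=(z_j+2B)/\rho+\ell/(2d+1)$. For $e=\log_2(4B/\rho)$ down to $0$, set

$$\beta_e=\min\{1,((2d+1)(\xi-2^e)+1)_+\},\qquad \xi\leftarrow\xi-2^e\beta_e.$$

Unless the fractional part of the initial $\xi$ exceeds $2d/(2d+1)$, the $\beta_e$ are exactly the binary digits of its integer part. Each coordinate spoils at most one copy. So at least $d+1$ copies obtain the exact encoding of a grid point $\tilde z$ with $\|z-\tilde z\|_\infty\le\rho$. Call these copies good.

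*Running the circuit.* Simulate $C'$, using $(\beta+\beta'-1)_+$ for AND and $1-\beta$ for NOT.

*Evaluating the model.* Compute $F_{C'(\tilde z)}(z)$ from $z$ and the output bits. The entries $c$ and $a$ are affine in these bits. Minima, maxima, sorting and $\|\cdot\|_\circ$ are computed by networks. The remaining operations multiply a real number by an entry of $\theta$ or $w$, or by the flag for $\bot$. They reduce to the identity $\beta t=\operatorname{median}\{-K\beta,t,K\beta\}$, valid for a bit $\beta$ and $|t|\le K$. In a good copy, $K=2^{O(d)}$ suffices.

The network outputs the median of the $2d+1$ results. By (3), every good copy has the correct value. The good copies form a majority, so the median is correct. ∎

### A.4 A Robust and Faithful Explanation Detects a Hidden Direction

Let $\Phi$ be efficient, faithful and $L$-robust, with algorithm $A$. In the sensitive case, replace $\Phi$ by the scalar $\|\Phi\|$, and replace $A$ by the norm of the average of $10^6d^2$ independent runs. This preserves robustness, sensitivity and, if present, invariance. In both cases the bias of $A$ is now at most $0.006$. We may assume that $A$ respects its time bound and its output bound on all inputs.

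Let $\mathcal O$ be a randomized polynomial time map on circuits that preserves the function computed. For Theorem 1, it is the identity. All circuits are first padded to a common size, specified in Section A.6. Define

$$\bar\Phi(C',x)=\mathbb E\,\Phi(\mathrm{Net}[\mathcal O(C')],x),\qquad\bar A(C',x)=\mathbb E\,A(\mathrm{Net}[\mathcal O(C')],x).$$

Averaging preserves robustness and completeness. It also preserves sensitivity, because in that case $\Phi$ is a nonnegative scalar.

Let $\mathcal D$ be the following distribution on descriptors $p=(x_1,a,\theta,w)$. The four entries are independent. The point $x_1$ is uniform on $\Gamma=\rho\mathbb Z^d\cap[0,B)^d$, and $\theta,w$ are uniform among the vectors allowed in Section A.2. In the sensitive case $a=0$. In the complete case $a$ is uniform on $\{-\delta,-2\delta,\dots,-H\}$.

We will use the following *shift bound*. Translating the uniform distribution on $\Gamma$ by a grid vector of norm at most $H$ changes it by at most $H\sqrt d/B$ in total variation.

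**Lemma 3.** Let $\Delta_i=\mathbb E_{p\sim\mathcal D}\|\bar\Phi(C,x_i)-\bar\Phi(C_i,x_i)\|$. If $300\delta L\le1$ and $d$ is large, then $\Delta_0+\Delta_1\ge0.078$.

*Proof.* Since $\|x_0-x_1\|=3\delta$, robustness gives $\|\bar\Phi(C,x_1)-\bar\Phi(C,x_0)\|\le0.01$. By the triangle inequality, it suffices to show that

$$\mathbb E\,\|\bar\Phi(C_1,x_1)-\bar\Phi(C_0,x_0)\|\ge0.088.\tag{4}$$

In the sensitive case, Lemma 1(4) gives $\bar\Phi(C_1,x_1)\ge0.095$ and $\bar\Phi(C_0,x_0)\le0.005$, so (4) holds.

In the complete case, write $c=x_1-a\theta$. The circuit $C_1$ depends only on $(c,\theta)$. For fixed $(c,\theta)$, completeness and Lemma 1(4) give

$$\frac1H\int_{-H}^0\langle\bar\Phi(C_1,c+a'\theta),\theta\rangle\,da'\ge\frac1{10}-\frac1H.$$

By robustness, replacing the left side by the average over $a'\in\{-\delta,\dots,-H\}$ costs at most $0.01$. By the shift bound, the law of $(c,a,\theta)$ is within $H\sqrt d/B$ of a product law with the same marginal for $a$. Since $\|\bar\Phi\|\le d$, we obtain

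$$\mathbb E\langle\bar\Phi(C_1,x_1),\theta\rangle\ge0.089-o(1).$$

On the other hand, $\bar\Phi(C_0,x_0)$ depends only on $(x_0,a)$, which is independent of $\theta$. As $\mathbb E\theta=0$, we have $\mathbb E\langle\bar\Phi(C_0,x_0),\theta\rangle=0$. Subtracting proves (4). ∎

### A.5 Encoding a Witness in a Direction

Let $k$ be the length of a witness. Asymptotic statements from here on refer to $k\to\infty$. We use two parameter regimes, in which $\lambda$ is the number of bits in a code symbol.

- **Regime (a).** Fix an integer $\nu\ge2$ and put $r=2\nu+1$. Let $m$ be the least power of $4$ with $\sqrt m\ge4rk$. Put $d=m^\nu$ and $\lambda=r\log_2m\le3\log_2d$.
- **Regime (b).** Fix a power of two $\kappa$ and put $m=4\kappa$. Let $d$ be the least power of $4$ with $\kappa^2\log_2d\ge k$, and put $\lambda=\kappa\log_2d$.

In both regimes, let $\delta$ be the least power of two that is at least $48Hm\sqrt{\lambda/d}$. In regime (a) we always take $\nu\ge3$, so that $\delta\le1$ for large $k$. Then

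$$\text{(a)}\quad\delta=O\big(d^{1/\nu-1/2}\sqrt{\log d}\big),\qquad\qquad\text{(b)}\quad\delta=O_\kappa\big(\sqrt{\log d/d}\big).\tag{5}$$

**Lemma 4.** For either sign, one can sample an encoder $\mathrm{Enc}_\pm:\{0,1\}^k\to V_\pm$ and a decoder with the following properties. Sampling, encoding and decoding take time $\mathrm{poly}(d,2^\lambda,k)$, with an absolute exponent.

1. For each fixed $\alpha$, $\mathrm{Enc}_\pm(\alpha)$ is uniform among the vectors in $V_\pm$ with entries $\pm1/\sqrt d$.
2. With probability at least $1-m2^{-n}$, the following holds for all $\alpha$ and $y$ simultaneously. If $v=\mathrm{Enc}_\pm(\alpha)$, $\|y\|\le4H$ and $|t_v(y)|>\delta/2$, then $\alpha$ is in the list that the decoder returns on $y$.

*Proof.* **Outer code.** We first map $\alpha$ to $m$ symbols of $\lambda$ bits each. We need the following recovery property: given a list of fewer than $n$ symbols for each position, one can find every $\alpha$ whose symbol is in the list at more than $m/4$ positions.

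In regime (b), we have $k\le\kappa\lambda$. View $\alpha$ as a polynomial of degree less than $\kappa$ over $\mathbb F_{2^\lambda}$, and evaluate it at $m$ distinct points. Any $\kappa=m/4$ correct symbols determine $\alpha$. It therefore suffices to try at most $(mn)^\kappa\le2^\lambda$ interpolations.

In regime (a), we use a Parvaresh–Vardy code and recall the argument of Guruswami et al. (2009). Let $h=\sqrt m$. Find an irreducible $P\in\mathbb F_m[Y]$ of degree $k$, which takes polynomial time in characteristic two (Shoup, 1990). View $\alpha$ as a polynomial of degree less than $k$, and put $\alpha_e=\alpha^{h^e}\bmod P$. The symbol at position $\xi\in\mathbb F_m$ is $(\alpha_0(\xi),\dots,\alpha_{r-1}(\xi))$.

The lists contain fewer than $d<h^r$ symbols in total. By linear algebra, we can find a nonzero polynomial $Q$ in $r$ variables, of degree less than $h$ in each, that vanishes on all of them. The polynomial $Q(\alpha_0(Y),\dots,\alpha_{r-1}(Y))$ has degree less than $rhk\le m/4$. If $\alpha$ matches more than $m/4$ lists, this polynomial is zero. Then $\alpha$ is a root of $Q(X,X^h,\dots,X^{h^{r-1}})$ in the field $\mathbb F_m[Y]/P$. This univariate polynomial is nonzero, because distinct monomials of $Q$ give distinct powers of $X$. Its degree is less than $h^r\le d^2$. Its roots can be found in deterministic polynomial time in characteristic two (Berlekamp, 1970).

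**Inner code.** For each position $j$ and each symbol $\varsigma$, draw an independent uniform vector $u_{j,\varsigma}\in\{\pm1\}^n$. The $j$th block of $\mathrm{Enc}_\pm(\alpha)$ is $(u_{j,\varsigma},\pm u_{j,\varsigma})/\sqrt d$, where $\varsigma$ is the $j$th symbol of $\alpha$. This gives property (1).

Call position $j$ *good* if, for every $\xi\in\mathbb R^n$, fewer than $n$ symbols satisfy $|\langle u_{j,\varsigma},\xi\rangle|>4\sqrt\lambda\|\xi\|$. If $j$ is not good, then some signed sum $U$ of $n$ of its vectors has $\|U\|>4n\sqrt\lambda$. For fixed symbols and signs, the coordinates of $U$ are independent sums of $n$ random signs. Hence $\mathbb E\exp(\|U\|^2/(4n))\le2^{n/2}$. By Markov's inequality and a union bound, $j$ fails to be good with probability at most

$$2^{(\lambda+1)n}\,2^{n/2}\,e^{-4\lambda n}\le2^{-n}.$$

**Decoding.** Write the $j$th block of $y$ as $(y',y'')$ and put $\xi_j=y'\pm y''$. At position $j$, list the symbols with $|\langle u_{j,\varsigma},\xi_j\rangle|>\delta\sqrt d/(2m)$. If every list has fewer than $n$ symbols, run the outer recovery procedure. Otherwise return nothing.

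Suppose that all positions are good and $\|y\|\le4H$. Then $\|\xi_j\|\le6H$, while the threshold is at least $24H\sqrt\lambda$. So every list has fewer than $n$ symbols. If also $|t_v(y)|>\delta/2$, then by (T3) more than $m/4$ lists contain the symbol of $\alpha$. This gives property (2). ∎

### A.6 The Reduction

Let $\psi$ be a Boolean circuit with $k$ inputs. For each $i\in\{0,1\}$, we sample a point $x_i$ and a circuit $C_i^\psi$ as follows.

Draw $x_i$ uniformly from $\Gamma$ and draw $a$ as in $\mathcal D$. If $i=1$, also draw $\theta$ uniformly. These choices determine $p_i$ and $C_i$. For each direction hidden from $x_i$, sample an independent encoder and decoder from Lemma 4, with sign $+$ for $\theta$ and sign $-$ for $w$. On input $\tilde z$, the circuit $C_i^\psi$ does the following.

1. It runs each decoder on $\tilde z-x_i$ and evaluates $\psi$ on every candidate.
2. If no candidate satisfies $\psi$, it returns $C_i(\tilde z)$.
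3. Otherwise, it takes the first satisfying candidate $\alpha$ and sets each hidden direction to its encoding of $\alpha$. If $i=0$, it also sets $x_1=x_0-3\delta w$. This determines $p$, and the circuit returns $C(\tilde z)$.

Building $C_i^\psi$ does not require knowing a satisfying assignment. We pad all the circuits $C$, $C_i$ and $C_i^\psi$ to one size $W=\mathrm{poly}(d,2^\lambda,k,|\psi|)\ge d$, which does not depend on the random choices.

**Lemma 5.** If $\psi$ is unsatisfiable, then $C_i^\psi$ is equivalent to $C_i$. If $\psi$ has exactly one satisfying assignment $\alpha$, let $p$ be the descriptor obtained from $\alpha$ as in step 3. Then the law of $p$ is within $H\sqrt d/B$ of $\mathcal D$ in total variation, and $C_i^\psi$ is equivalent to $C$ with probability at least $1-2m2^{-n}$.

*Proof.* If $\psi$ is unsatisfiable, step 3 is never reached. Now let $\alpha$ be its unique satisfying assignment. By Lemma 4(1), the hidden directions are uniform and independent of each other and of the remaining choices. So $p$ has law $\mathcal D$ when $i=1$. When $i=0$, the shift bound applies.

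Suppose that the event in Lemma 4(2) holds for each sampled decoder. Whenever the circuit finds $\alpha$, it returns $C(\tilde z)$. Whenever it does not, Lemma 4(2) and Lemma 2(1) show that $C_i(\tilde z)=C(\tilde z)$, so it again returns $C(\tilde z)$. ∎

*Proof of Theorem 1.* For part (a), use regime (a) with $\nu>\max\{2,1/\gamma\}$. For part (b), use regime (b) with any fixed $\kappa$. By (5), $300\delta L(d)\le1$ for large $k$, so Lemma 3 applies.

Let $C'$ be one of $C,C_0,C_1$, and let $C''$ be an equivalent circuit of size $W$. By Lemma 2(2), the two resulting networks compute the same $1$-Lipschitz function. Invariance and the bound on the bias of $A$ give

$$\|\bar A(C'',x_i)-\bar\Phi(C',x_i)\|\le0.006+o(1).\tag{6}$$

This is the only place where invariance is used. The $o(1)$ term is zero here and is included for Appendix B.

Consider the statistics

$$T_i=\mathbb E\,\big\|\bar A(C_i^\psi,x_i)-\bar A(C_i,x_i)\big\|,\qquad i\in\{0,1\}.$$

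If $\psi$ is unsatisfiable, Lemma 5 and (6) give $T_0,T_1\le0.012+o(1)$.

If $\psi$ is uniquely satisfiable, they give $T_i\ge\Delta_i-0.012-o(1)$. The errors in Lemma 5 contribute only $o(1)$, because the norms involved are at most $2d$ and $n\ge\sqrt d/2$. By Lemma 3,

$$\max\{T_0,T_1\}\ge0.039-0.012-o(1)=0.027-o(1).$$

Estimate the inner means and the outer expectation in $T_i$ by sampling. All the variables are bounded by $2d$. So $\mathrm{poly}(d,k)$ runs of $A$ estimate both statistics to within $0.005$, with failure probability at most $k^{-2}$. Accept if either estimate exceeds $0.02$. This test separates uniquely satisfiable circuits from unsatisfiable ones in time $W^{O(1)}$, where the exponent depends only on $A$ and $\mathcal O$.

Finally, we use the theorem of Valiant & Vazirani (1986). By adding random parity constraints, it turns a formula on $k$ variables into a circuit of polynomial size on the same variables. The circuit is unsatisfiable if the formula is. Otherwise, it has exactly one satisfying assignment with probability $\Omega(1/k)$. Running our test on $O(k)$ independent such circuits, and accepting if any run accepts, decides 3-SAT with bounded error.

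In regime (a), $d$ and $2^\lambda$ are polynomial in $k$. Hence $\mathsf{NP}\subseteq\mathsf{BPP}$.

In regime (b), $d\le2^\lambda=d^\kappa\le4^\kappa2^{k/\kappa}$. The running time is therefore $O_\kappa(2^{ck/\kappa}\mathrm{poly}(k))$, with $c$ independent of $\kappa$. Since $\kappa$ can be arbitrarily large, randomized ETH is false. ∎

## B. Proofs of Section 4

*Proof of Theorem 2.* Let $\mathcal O$ be the obfuscator. It suffices to prove (6) without invariance.

Fix equivalent circuits $C',C''$ of size $W$, a point $x_i$, and an output coordinate. Consider the following distinguisher. It receives an obfuscated circuit, applies $\mathrm{Net}$, runs $A$ at $x_i$, and reads the value $\xi$ of that coordinate. It accepts with probability $(1+\xi/d)/2$. Its size is polynomial in $W$, so its advantage is negligible in $W$. The bound is uniform over all our choices, since security holds for every sequence of circuit pairs and distinguishers.

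As $W\ge d$, summing over coordinates gives $\|\bar A(C'',x_i)-\bar A(C',x_i)\|=o(1)$. The bound on the bias gives $\|\bar A(C',x_i)-\bar\Phi(C',x_i)\|\le0.006$. Together these prove (6). ∎

*Proof of Theorem 3.* Use the sensitive family and regime (a) with $\nu>\max\{2,1/\gamma\}$. Let $G:\{0,1\}^k\to\{0,1\}^{2k}$ be the generator, and let $\psi_y$ be the circuit that tests whether $G(\alpha)=y$. The sampler draws $p\sim\mathcal D$ and pads the circuits to the size $W$ used for $\psi_y$. It outputs $x_0$, $x_1$ and

$$M=\mathrm{Net}[\mathcal O(C)],\qquad M_i=\mathrm{Net}[\mathcal O(C_i)].$$

The first claim follows from (5). The second follows from Lemma 1(4) and Lemma 2(2).

For the third, fix $i$ and consider the pair $(\mathrm{Net}[\mathcal O(C_i^{\psi_y})],x_i)$. It can be sampled from $y$ in polynomial time.

If $y=G(\alpha)$ for a uniform $\alpha$, then $\psi_y$ is uniquely satisfiable, because $G$ is injective. By Lemma 5 and the security of $\mathcal O$, the pair is indistinguishable from $(M,x_i)$.

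If $y$ is uniform, then $\psi_y$ is unsatisfiable except with probability $2^{-k}$. By Lemma 5, the shift bound and the security of $\mathcal O$, the pair is indistinguishable from $(M_i,x_i)$.

The two distributions of $y$ are indistinguishable, and $d$ and $k$ are polynomially related. The claim follows. ∎

## C. Proofs of Section 5

*Proof of Proposition 2.* Let $\Phi=0.3\,(\pi-1/3)_+\,e_1$, where $e_1$ is the first basis vector. It vanishes on the zero model and has norm at least $0.1$ on ramps, so it is sensitive. It is $L$-robust if $\pi$ is $L$-Lipschitz, and it is invariant if $\pi$ is. It is efficient because $\pi$ can be estimated by repetition. Apply Theorems 1 and 2. ∎

*Proof of Proposition 3.* Replace each hard model $F$ by $y\mapsto F(y/\sqrt d)$, and each point $x$ by $\sqrt d\,x$. The weights remain rational, since $d$ is a power of $4$. Because $\|y\|_2/\sqrt d\le\|y\|_\infty$, the new models are $1$-Lipschitz in $\ell_\infty$, and the $\ell_\infty$ unit ball is mapped into the Euclidean one.

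The directions become the sign vectors $\sqrt d\,\theta$ and $\sqrt d\,w$, which have $\ell_\infty$ norm one. Hence ramps remain ramps, and the distances used in Lemma 3 are unchanged. The inner product of a vector with $\sqrt d\,\theta$ is at most its $\ell_1$ norm. So Lemma 3 holds with $\ell_1$ norms. The rest of the reduction is the same, with polynomially more samples.

For the upper bound, choose $\sigma=\Theta(1/\sqrt{\log d})$ with $\mathbb E\|\sigma Z\|_\infty^2\le1/400$. Sensitivity, completeness and efficiency follow as in Proposition 1(a). Since $\|\nabla f\|_1\le1$, the vector (2) has $\ell_1$ norm at most $\|v\|_2/\sigma\le\sqrt d\,\|v\|_\infty/\sigma$. ∎

*Proof of Proposition 4.* The explanation $\Phi=\nabla g_M$ is complete and $L$-robust. For every unit vector $u$,

$$\langle\nabla g_M(x),u\rangle-L/2\le g_M(x+u)-g_M(x)\le2.$$

Thus $\|\Phi\|\le2+L/2$, which is at most $d$ for large $d$ in both ranges of $L$. The proofs of Theorems 1 and 2 use only large $d$, so they apply. ∎
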